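# The inverse problem of averaging on compact Riemannian manifolds and the loss of almost global stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which families of maps occur as period maps of a system in the standard form of averaging, $\dot x=\epsilon f(x,t)$, where $f$ is $C^\infty$, periodic in time and independent of $\epsilon$. On a compact manifold without boundary, every smooth path of diffeomorphisms $P_\epsilon$, $\epsilon\in[0,1]$, that starts at the identity occurs exactly. The same holds for Hamiltonian paths and Hamiltonian systems. For symplectic and for volume preserving systems the only obstruction is that the flux must be linear in $\epsilon$. Hence the averaged vector fields of all orders can be prescribed freely, together with the remainder beyond all orders. As an application, on every compact connected manifold without boundary of dimension at least three, we construct a smooth system whose average is $C^1$-robustly almost globally asymptotically stable and whose higher order corrections all vanish, but which has a second attractor for every $\epsilon\in(0,1]$.

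## 1. Introduction

The method of averaging replaces the time-periodic system
$$\dot x=\epsilon f(x,t),\qquad f(x,t+1)=f(x,t),\tag{1.1}$$
by $\dot x=\epsilon\hat f(x)$, where $\hat f=\int_0^1f(\cdot,t)\,dt$, or by an autonomous refinement of higher order [16]. The long time behavior of (1.1) is that of its period map $P^f_\epsilon$. What averaging can establish on an infinite horizon therefore depends on which families $P^f_\epsilon$ are compatible with given averaged systems.

Taringoo, Nešić, Tan and Dower [18] developed averaging on Riemannian manifolds. Since a compact manifold carries no globally asymptotically stable equilibrium, they studied closeness of solutions on an infinite horizon when the average is almost globally stable. Almost global stability is known to withstand small disturbances when a Lyapunov function decreases strictly outside isolated equilibria and the unwanted equilibria are exponentially unstable [3]. It also passes to cascades with bounded trajectories when the chain recurrent sets consist of hyperbolic equilibria [19]. This suggests that (1.1) should inherit almost global stability whenever the average has it robustly. We show that it need not.

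The main result solves the underlying inverse problem in the smooth category: *every smooth path of diffeomorphisms starting at the identity equals $P^f_\epsilon$ for a single $f$* (Theorem 1). The theorem also gives the necessary and sufficient condition for $f$ to preserve a symplectic form or a volume form. Theorem 2 then provides, in dimension at least three, a system that fails to be almost globally stable for every $\epsilon\in(0,1]$, although its average and all nearby autonomous systems are almost globally stable.

Two lines of earlier work are close to Theorem 1. The first is the inclusion of a map in a periodic flow, which is elementary for smooth maps and was achieved for analytic maps in [9, 14]; see [2] for constrained vector fields and [8] for near-identity families. Applied to a family of maps, these constructions give a vector field that depends on the parameter. Here the parameter may enter only as a scalar gain. The second is ensemble control, where one input steers a continuum of systems, for instance systems with an unknown gain. With finitely many inputs, the positive results of [1, 11] are approximate, and exact controllability can fail [4]. Theorem 1 is an exact ensemble controllability theorem on the diffeomorphism group, with the whole vector field as input.

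The proof multiplies an $\epsilon$-dependent target by a rapidly oscillating function of the state. Up to a small error, the product is a Radon transform, which an $\epsilon$-independent vector field can generate. A commutator removes the oscillation. Recovering a slow term from two oscillating factors is an idea familiar from Nash's work [13], and the errors are removed by a Nash–Moser iteration [12]. Theorem 2 uses a cycle between saddles of different indices, modeled on the three-dimensional star flows in [5, Section 10]. Rapid forcing of attracting cycles is studied in [10]. Our cycle instead retains only a null set under every small autonomous perturbation.

Section 2 collects notation and elementary estimates. Section 3 proves the realization theorem and illustrates it on $SO(3)$. Section 4 draws the consequences for higher order averaging, and Section 5 treats almost global stability.

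## 2. Preliminaries

Throughout, $M$ is a compact connected Riemannian manifold without boundary, of dimension $n\ge1$, and smooth means $C^\infty$. The main symbols are listed in Table 1.

*Table 1. Notation.*

| Symbol | Description |
|---|---|
| $d$ | Riemannian distance |
| $\Phi_f(t,t_0,\cdot)$ | flow of a time-varying vector field |
| $\phi_X^t$ | flow of an autonomous vector field |
| $P^f_\epsilon$ | period map $\Phi_{\epsilon f}(1,0,\cdot)$ |
| $\Psi^*Y$ | pullback $(T\Psi)^{-1}Y\circ\Psi$ |
| $[U,W]$ | Lie bracket, locally $DW\,U-DU\,W$ |
| $B_r,\ e_i$ | Euclidean ball about $0$, coordinate vectors |
| $\Vert y\Vert_k$ | $C^k$ norm in all variables, including $\epsilon$ or $t$ |

### 2.1 Paths and controls

We treat three settings together:

- **(G)** There is no additional structure, and $\mathfrak g$ is the space of all smooth vector fields.
- **(S)** $\Omega$ is a symplectic form.
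- **(V)** $\Omega$ is a volume form and $n\ge3$.

In (S) and (V), $\mathfrak g$ is the space of smooth fields $X$ for which $\iota_X\Omega$ is exact. In (S) these are the Hamiltonian fields. Area forms on surfaces are covered by (S).

**Definition 1.** A *path* is a family $P_\epsilon$, $\epsilon\in[0,1]$, of diffeomorphisms of $M$, jointly smooth in $(x,\epsilon)$, with $P_0=\mathrm{id}$. Its *generator* is $Z_P(\epsilon)=(TP_\epsilon)^{-1}\partial_\epsilon P_\epsilon$.

Paths form a group under composition at each $\epsilon$. The chain rule gives
$$Z_{P\circ Q}=Q^*Z_P+Z_Q,\qquad \partial_\epsilon P_\epsilon^{-1}=-Z_P\circ P_\epsilon^{-1},\tag{2.1}$$
and variation of constants gives
$$Z_{P^f}(\epsilon)=\int_0^1\Phi_{\epsilon f}(t,0,\cdot)^*f(\cdot,t)\,dt,\qquad Z_{P^f}(0)=\hat f.\tag{2.2}$$

**Definition 2.** A *control* is a smooth vector field $g(x,t)$, $t\in\mathbb R$, that vanishes for $t\notin[0,1]$. It *realizes* the path $P^g$.

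The restriction of a control to $[0,1]$ extends to a smooth $1$-periodic field. The reversed control $-g(x,1-t)$ realizes the inverse path. The concatenation $\sum_{i=1}^m m\,g_i(x,mt-i+1)$ realizes $P^{g_m}\circ\dots\circ P^{g_1}$. We fix a smooth nondecreasing function $\vartheta$ that equals $0$ for $t\le0$ and $1$ for $t\ge1$. Then $\vartheta'(t)X(x)$ realizes $\phi_X^\epsilon$.

### 2.2 Estimates at a given frequency

For $\lambda\ge1$ put $|y|_{k,\lambda}=\max_{j\le k}\lambda^{-j}\|y\|_j$. We write
$$y\prec a\quad\text{if}\quad |y|_{k,\lambda}\le C_k\,a\ \text{ for every }k.$$
The constants $C,C_k$ may depend on $M$, $\Omega$ and the fixed charts and cutoffs. They never depend on $\lambda$ or on the path being realized. One derivative multiplies the bound $a$ by $\lambda$.

**Lemma 1.** *The following estimates hold on $\mathbb R^n\times[0,1]$ for small $\alpha$.*

*(i) Let $v(x,r)\prec\alpha/\lambda$ and $\sigma\le1$. Let $K_\epsilon$ be the flow of $dy/dr=\epsilon v(y+\epsilon re_1,r)$ from $r=-\sigma$ to $r=\sigma$. Then*
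$$K_\epsilon(x)-x-\epsilon\int_{-\sigma}^{\sigma}v(x+\epsilon re_1,r)\,dr\prec\alpha^2/\lambda.$$
*Likewise, $\phi_U^\epsilon-\mathrm{id}-\epsilon U\prec\alpha^2/\lambda$ if $U\prec\alpha/\lambda$.*

*(ii) If $H=\mathrm{id}+h_1$ and $K=\mathrm{id}+h_2$ with $h_1,h_2\prec\alpha/\lambda$, then*
$$H^{-1}K^{-1}HK-\mathrm{id}+[h_1,h_2]\prec\alpha^3/\lambda.$$

*(iii) If $\Psi-\mathrm{id}\prec\alpha/\lambda$, then $|\Psi^*Y|_{k,\lambda}\le C_k|Y|_{k,\lambda}$. If also $Y\prec a$, then $\Psi^*Y-Y\prec\alpha a$.*

*Proof.* Use the variables $(\lambda x,\lambda\epsilon)$. A vector field or displacement that is $\prec\alpha/\lambda$ becomes $O(\alpha)$ in every $C^k$ norm. Part (i) is then the error estimate for the first Picard iterate, and (iii) follows from the chain rule and the mean value theorem. For (ii), Taylor's formula gives $HK-KH=-[h_1,h_2]+O(\alpha^3)$. Since $(KH)^{-1}=\mathrm{id}+O(\alpha)$, we have $(KH)^{-1}HK-\mathrm{id}=(I+O(\alpha))(HK-KH)$. ∎

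## 3. Realization of period maps on Riemannian manifolds

**Theorem 1 (Realization Theorem).** *Let $P$ be a path on $M$.*

*(i) There is a smooth $1$-periodic vector field $f(x,t)$, independent of $\epsilon$, such that*
$$\Phi_{\epsilon f}(1,0,x)=P_\epsilon(x)\qquad\text{for all }x\in M,\ \epsilon\in[0,1].$$

*(ii) In the settings (S) and (V), suppose that every $P_\epsilon$ preserves $\Omega$. Then $f$ can be chosen to preserve $\Omega$ if and only if the cohomology class of $\iota_{Z_P(\epsilon)}\Omega$ is independent of $\epsilon$. If this class is zero, $f$ can be chosen with values in $\mathfrak g$. In particular, every Hamiltonian path is realized by a Hamiltonian of the form $\epsilon H(x,t)$.*

The condition in (ii) says that the flux of the path over $[0,\epsilon]$ is linear in $\epsilon$. The proof requires three lemmas.

### 3.1 Brackets and Radon transforms

The first lemma writes each field in $\mathfrak g$ as a sum of brackets of oscillating fields. The first entry of each bracket does not depend on the field.

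**Lemma 2.** *There are finitely many charts onto $B_7$, indexed by $i=1,\dots,m$ with repetitions allowed, and for each $i$:*

- *a phase $\theta_i$, and a constant coefficient differential operator $F_i$ of order at most one that maps compactly supported functions into $\mathfrak g$;*
- *a linear map $w_i:\mathfrak g\to C_c^\infty(B_1)$ with $\|w_i(V)\|_k\le C_k\|V\|_k$ for all $k$;*
- *for each $\lambda\ge1$, a field $b_i\in\mathfrak g$ supported in $\overline B_2$ with $b_i\prec1$;*

*such that, for all $V\in\mathfrak g$ and $\lambda\ge1$,*
$$V=\sum_i\big[b_i,\;F_i\big(w_i(V)\sin(\lambda x_1+\theta_i)\big)\big].\tag{3.1}$$

*Proof.* Take finitely many charts whose unit balls cover $M$, and a subordinate partition of unity $\rho_j$. In (S) and (V), choose the charts so that $\Omega$ is a constant multiple of the standard form. Put
$$X^{jl}_h=\partial_jh\,e_l-\partial_lh\,e_j,\qquad\text{and in (S)}\quad X_h=\sum_jX_h^{2j-1,2j}.$$

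We first split $V$ into a fixed number of local terms.

- In (G), the partition of unity gives terms $we_l$.
- In (S), let $H$ be the Hamiltonian of $V$ with zero mean. Use a metric compatible with $\Omega$ to write $H=\sum_j\operatorname{div}(\rho_j\operatorname{grad}\Delta^{-1}H)$. The divergence is Euclidean in our charts, so this gives terms $X_{\partial_lw}$.
- In (V), Hodge theory gives $\iota_V\Omega=\sum_j\mathrm d(\rho_j\beta)$ with $\beta=\mathrm d^*\Delta^{-1}\iota_V\Omega$. This gives terms $X_w^{jl}$.

In each case $w\in C_c^\infty(B_1)$ depends linearly on $V$. The stated bounds hold because $\operatorname{grad}\Delta^{-1}$ and $\mathrm d^*\Delta^{-1}$ have order $-1$ and are therefore bounded on each $C^k$.

After a signed permutation of the coordinates, symplectic in case (S), the local terms have the forms $we_1$, $X_{\partial_2w}$ and $X_w^{32}$. With $c=\cos\lambda x_1$ and $s=\sin\lambda x_1$, direct differentiation gives
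$$\begin{aligned}
[ce_1,\,ws\,e_1]-[se_1,\,wc\,e_1]&=2\lambda\,we_1,\\
[ce_2,\,X_{wc}]+[se_2,\,X_{ws}]&=X_{\partial_2w},\\
[ce_3,\,X^{12}_{ws}]-[se_3,\,X^{12}_{wc}]&=\lambda X^{32}_w.
\end{aligned}$$
The second entries are supported in $B_1$, so the first entries may be cut off between $B_1$ and $B_2$. In (S) and (V) the first entries have the form $X_h$ or $X_h^{13}$ with $h\prec1/\lambda$, and we cut off $h$. Absorbing the signs and the factors $1/(2\lambda)$ and $1/\lambda$ into the first entries yields (3.1). ∎

From now on
$$N=\lambda^{9/10},\qquad\sigma=2N/\lambda=2\lambda^{-1/10},$$
and $\lambda$ is large enough that $\sigma\le1$. The next lemma replaces dependence on $\epsilon$ by dependence on a displacement.

**Lemma 3.** *Let $w(x,\epsilon)$ be smooth and supported in $B_1\times[0,1]$, and let $\theta\in\mathbb R$. There are smooth real functions $\tilde w(x,\epsilon)$ and $u(x,r)$ such that*
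$$\int u(x+\epsilon re_1,r)\,dr=\tilde w(x,\epsilon)\sin(\lambda x_1+\theta),\tag{3.2}$$
*$u$ vanishes for $|r|\ge\sigma$, and*
$$u\prec\lambda^{n+1}\|w\|_0,\qquad \|w-\tilde w\|_4\le C_kN^{4-k}\|w\|_k\quad(k\ge4).$$

*Proof.* Extend $w$ to a function supported in $B_1\times[-1,2]$, using a linear extension operator that is bounded on every $C^k$ [17]. Multiply its Fourier transform by $\chi(\cdot/N)$, where $\chi$ is even, supported in the unit ball and equal to $1$ near $0$. This defines $\tilde w$, and the last inequality is the usual smoothing estimate.

Let $a(\xi,\eta)$ be the Fourier transform of the right side of (3.2), with $\eta$ dual to $\epsilon$. It is supported where
$$|\eta|\le N,\qquad|\xi_1|\ge\lambda/2,\qquad|\xi|\le2\lambda.$$
Its derivatives of order $k$ are bounded by $C_k\|w\|_0$, because the extension of $w$ has fixed compact support. Define
$$u(x,r)=(2\pi)^{-n-1}\int e^{i\xi\cdot x}\,|\xi_1|\,a(\xi,r\xi_1)\,d\xi.$$
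This function is real, and its support and size are as claimed. The substitution $\eta=r\xi_1$ turns the left side of (3.2) into the Fourier inversion formula for $a$. ∎

### 3.2 The correction step

Put $\ell=3n+10$.

**Lemma 4.** *Let $\lambda$ be sufficiently large. Let $Z(\epsilon)\in\mathfrak g$ be a smooth family with $Z(0)=0$ and $\delta=\|Z\|_1\le\lambda^{-\ell}$. There is a $\mathfrak g$-valued control $g$ of zero mean such that, with $\Psi=P^g$ and $Z'=\Psi^*Z+Z_\Psi$, for all $k\ge5$,*
$$\|g\|_k\le C_k\big(\lambda^{-1/10}+\delta^{1/2}\lambda^{\ell+k}\big),\tag{3.3}$$
$$\|Z'\|_1\le C_k\lambda^{\ell}\big(\lambda^{-9k/10}\|Z\|_k+\delta^{3/2}\big),\tag{3.4}$$
$$|Z'|_{k,\lambda}\le C_k\big(|Z|_{k,\lambda}+1\big).\tag{3.5}$$

By (2.2), $Z'$ again has values in $\mathfrak g$ and vanishes at $\epsilon=0$.

*Proof.* If $\delta=0$, take $g=0$. Otherwise define
$$V(\epsilon)=\int_0^1(1-y)\,(\partial_\epsilon Z)(y\epsilon)\,dy\in\mathfrak g.$$
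Then $\partial_\epsilon(\epsilon^2V)=Z$ and $\|V\|_k\le C_k\|Z\|_{k+1}$. Apply Lemma 3 to $w_i(V(\epsilon))$ and $\theta_i$, obtaining $\tilde w_i$ and $u_i$. Set
$$U_i=\delta^{1/2}b_i,\qquad v_i=\delta^{-1/2}F_iu_i,\qquad W_i(x,\epsilon)=\int v_i(x+\epsilon re_1,r)\,dr.$$
With $\alpha=\delta^{1/2}\lambda^{n+3}\le\lambda^{-2}$, we have $U_i,v_i,W_i\prec\alpha/\lambda$. Since $F_i$ commutes with translations, $W_i=\delta^{-1/2}F_i(\tilde w_i\sin(\lambda x_1+\theta_i))$. Comparison with (3.1) gives
$$\Big\|V-\sum_i[U_i,W_i]\Big\|_2\le C\lambda^4\sum_i\|w_i(V)-\tilde w_i\|_4\le C_k\lambda^9N^{-k}\|Z\|_k.\tag{3.6}$$

*Construction of the control.* Work first on $\mathbb R^n$ and put $r(t)=\sigma(2\vartheta(t)-1)$. Concatenate the three $\epsilon$-independent controls
$$-\sigma\vartheta'(t)e_1,\qquad r'(t)\big(e_1+v_i(x,r(t))\big),\qquad-\sigma\vartheta'(t)e_1.\tag{3.7}$$
During the second one, $y=x-\epsilon re_1$ solves $dy/dr=\epsilon v_i(y+\epsilon re_1,r)$. The first and third controls cancel this change of variables at the two ends. Hence (3.7) realizes the path $K_i$ of Lemma 1(i). Let $H_i=\phi^\epsilon_{U_i}$ and
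$$\Psi_i=H_i^{-1}K_i^{-1}H_iK_i.$$
Lemma 1 gives
$$\Psi_i-\mathrm{id}+\epsilon^2[U_i,W_i]\prec\alpha^3/\lambda,\qquad\Psi_i-\mathrm{id}\prec\alpha^2/\lambda.\tag{3.8}$$

The map $H_i$ is supported in $\overline B_2$. Therefore $\Psi_i$ is supported in $B_3$ and depends on $K_i$ only through the restriction of $K_i^{-1}$ to $\overline B_2$. Trajectories of (3.7) that end in $\overline B_2$ stay in $B_5$, so we may change (3.7) outside $B_6$ without changing $\Psi_i$.

Choose $\zeta\in C_c^\infty(B_7)$ equal to $1$ on $B_6$. Replace $u_i$ by $\zeta u_i$. Replace the field $e_1$ by $\zeta e_1$, $X_{-\zeta x_2}$ or $X^{12}_{-\zeta x_2}$ in the settings (G), (S) or (V), respectively. The controls now take values in $\mathfrak g$.

Let $g$ be the concatenation that realizes $\Psi=\Psi_1\circ\dots\circ\Psi_m$. It has a fixed number of pieces, each of $C^k$ norm at most $C_k(\sigma+\alpha\lambda^k)$. This proves (3.3). Each piece occurs together with its reversal, so $g$ has zero mean.

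*Estimates for $Z'$.* By (3.8),
$$Z_{\Psi_i}\prec\alpha^2,\qquad Z_{\Psi_i}+\partial_\epsilon\big(\epsilon^2[U_i,W_i]\big)\prec\alpha^3.$$
By (2.1) and Lemma 1(iii), $Z_\Psi-\sum_iZ_{\Psi_i}\prec\alpha^4$. In particular $Z_\Psi\prec1$, and Lemma 1(iii) gives (3.5). Moreover,
$$Z'=(\Psi^*Z-Z)+\partial_\epsilon\Big(\epsilon^2\big(V-\sum_i[U_i,W_i]\big)\Big)+R,\qquad R\prec\alpha^3.$$
The $C^1$ norm of the middle term is bounded by (3.6), and $\|R\|_1\le C\alpha^3\lambda=C\lambda^\ell\delta^{3/2}$. Finally, $\|\Psi_i-\mathrm{id}\|_2\le C\alpha^2\lambda$, so interpolation gives
$$\|\Psi^*Z-Z\|_1\le C\alpha^2\lambda\|Z\|_2\le C_k\alpha^2\lambda\big(N\delta+N^{2-k}\|Z\|_k\big).$$
These three bounds imply (3.4). ∎

### 3.3 Proof of Theorem 1

*Necessity in (ii).* If $f$ preserves $\Omega$, then (2.2) shows that $\iota_{Z_{P^f}(\epsilon)}\Omega$ is cohomologous to $\iota_{\hat f}\Omega$ for every $\epsilon$.

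*Reduction to small paths.* Let $X=Z_P(0)$ and $Q_\epsilon=P_\epsilon\circ\phi_X^{-\epsilon}$. By (2.1) and the hypothesis on the cohomology class, $Z_Q$ has values in $\mathfrak g$ and $Z_Q(0)=0$. The path $\phi_X^\epsilon$ is realized by $\vartheta'(t)X$, so it suffices to realize $Q$ by a $\mathfrak g$-valued control.

For any $J$, the path $Q$ is the product of the paths
$$\epsilon\mapsto Q_{(j-1)\epsilon/J}^{-1}\circ Q_{j\epsilon/J},\qquad j=1,\dots,J.$$
Their generators lie in $\mathfrak g$ and vanish at $0$. As $J\to\infty$, they tend to zero in every $C^k$ norm, uniformly in $j$. We may therefore assume that $Z_0=Z_Q$ is as small as we wish in one prescribed $C^k$ norm.

*Iteration.* Let $\lambda_j=\Lambda^{(5/4)^j}$ for $j\ge-1$, with $\Lambda$ large. Start from $Q^{(0)}=Q$. Given $Q^{(j)}$ with generator $Z_j$, apply Lemma 4 at frequency $\lambda_j$ to obtain a control $g_j$, and put
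$$Q^{(j+1)}=Q^{(j)}\circ P^{g_j},\qquad\delta_j=\|Z_j\|_1.$$
Then $Z_{j+1}=Z_j'$. As long as the lemma applies, (3.5) gives
$$|Z_{j+1}|_{k,\lambda_j}\le C_k\big(|Z_j|_{k,\lambda_{j-1}}+1\big).$$
Put $A_k=C_k+1$. Since $\lambda_{j-1}=\lambda_j^{4/5}$, induction gives $\|Z_j\|_k\le A_k^j(1+\|Z_0\|_k)\lambda_j^{4k/5}$. Substituting this in (3.4) yields
$$\delta_{j+1}\le A_k^{j+1}\lambda_j^\ell\Big((1+\|Z_0\|_k)\lambda_j^{-k/10}+\delta_j^{3/2}\Big).\tag{3.9}$$

Fix $\mu=4\ell+4$ and $k_0=15\mu$. Choose $\Lambda$ so that $3A_{k_0}^{j+1}\le\lambda_j$ for all $j\ge0$, and assume $\|Z_0\|_{k_0}\le\Lambda^{-\mu}$. If $\delta_j\le\lambda_j^{-\mu}$, then Lemma 4 applies, and (3.9) with $k=k_0$ gives
$$\delta_{j+1}\le\lambda_j^{\ell+1-3\mu/2}=\lambda_{j+1}^{-\mu}.$$
The iteration therefore continues indefinitely.

Suppose next that $\delta_j=O(\lambda_j^{-\nu})$ for some $\nu\ge\mu$. Use (3.9) with $k\ge15\nu$ and the bound $A_k^j=O(\lambda_j^{1/2})$. This gives
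$$\delta_{j+1}=O\big(\lambda_j^{\ell+1/2-3\nu/2}\big)=O\big(\lambda_{j+1}^{-\nu-2/5}\big).$$
Hence $\delta_j=O(\lambda_j^{-\nu})$ for every $\nu$. By (3.3), $\|g_j\|_k=O(\lambda_j^{-1/10})$ for every $k$.

*Passage to the limit.* Define
$$g(x,t)=\sum_{j\ge0}2^{j+1}g_j(x,2^{j+1}t-1).$$
The $j$th term is supported in $2^{-j-1}\le t\le2^{-j}$ and has $C^k$ norm $O(2^{j(k+1)}\lambda_j^{-1/10})$. The series converges in every $C^k$, so $g$ is a $\mathfrak g$-valued control. By construction,
$$\Phi_{\epsilon g}(1,2^{-j},\cdot)=P^{g_0}_\epsilon\circ\dots\circ P_\epsilon^{g_{j-1}}=Q_\epsilon^{-1}\circ Q_\epsilon^{(j)}.$$
The second identity in (2.1) shows that $Q^{(j)}_\epsilon$ moves points by at most $C\delta_j$. Letting $j\to\infty$ gives $P^g=Q^{-1}$. The reversal of $g$ realizes $Q$. ∎

### 3.4 An example on $SO(3)$

For a left invariant system $\dot x=\epsilon xU(t)$, such as the one in [18, Section 3.3], the period map is $x\mapsto xR(\epsilon)$ with $R$ an entire matrix function. Theorem 1 therefore fails within this finite-dimensional class.

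Now let $R(\epsilon)$ be any smooth curve in $SO(3)$ with $R(0)=I$. For example, $R$ may equal $I$ for $\epsilon\le1/3$ and a half turn for $\epsilon\ge2/3$. Right translations preserve Haar measure, and $H^2(SO(3);\mathbb R)=0$. By Theorem 1(ii), a single divergence free $f(x,t)$ has the period maps $x\mapsto xR(\epsilon)$. The same example shows that $f$ cannot in general be chosen real analytic.

## 4. Higher order averaging on Riemannian manifolds

**Definition 3** ([8, 16]). The *stroboscopic averaged fields* of $f$ are the unique smooth fields $\hat f_0=\hat f,\hat f_1,\hat f_2,\dots$ such that, for every $k$, the time $\epsilon$ map of $\sum_{j\le k}\epsilon^j\hat f_j$ agrees with $P_\epsilon^f$ up to $O(\epsilon^{k+2})$.

**Corollary 1.** *Every sequence $X_0,X_1,\dots$ in $\mathfrak g$ is the sequence of averaged fields of a smooth $1$-periodic $f$ with values in $\mathfrak g$.*

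*Proof.* Borel's lemma gives a smooth family $X(\epsilon)\in\mathfrak g$ with Taylor series $\sum_j\epsilon^jX_j$. The path $\phi^\epsilon_{X(\epsilon)}$ has its generator in $\mathfrak g$, so Theorem 1 applies. ∎

The next corollary shows that the averaged fields cannot exclude any behavior by which the period maps can be smoothly approximated.

**Corollary 2.** *Let $f$ be smooth and $1$-periodic, let $\mathcal S$ be a set of diffeomorphisms, and let $\epsilon_j\in(0,1)$ decrease strictly to $0$. Suppose that each $P^f_{\epsilon_j}$ lies in the $C^\infty$ closure of $\mathcal S$. Then there is a smooth $1$-periodic $\tilde f$, with the same averaged fields of all orders as $f$, such that $P^{\tilde f}_{\epsilon_j}\in\mathcal S$ for every $j$.*

*Proof.* Choose cutoffs $\beta_j$ with disjoint supports in $(0,1)$ and $\beta_j(\epsilon_j)=1$. For a small vector field $v$, let $\exp v$ denote the map $x\mapsto\exp_xv(x)$. Choose $v_j$ so that $P^f_{\epsilon_j}\circ\exp v_j\in\mathcal S$, $\|\beta_jv_j\|_j\le2^{-j}$, and all the maps $\exp(\beta_j(\epsilon)v_j)$ are diffeomorphisms. The path $P^f_\epsilon\circ\exp\big(\sum_j\beta_j(\epsilon)v_j\big)$ is smooth and has the same Taylor series at $0$ as $P^f$. Apply Theorem 1. ∎

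## 5. Almost global stability and infinite horizon averaging

**Definition 4.** A vector field is *robustly almost globally stable* if every $C^1$ vector field in some $C^1$ neighborhood of it has a locally exponentially stable equilibrium whose basin has full measure. Such a basin is open and dense.

**Theorem 2.** *Let $n\ge3$. There are a smooth $1$-periodic vector field $f$ on $M$, a point $\bar x$ and a number $r_0>0$ with the following properties.*

*(i) The average $\hat f$ is robustly almost globally stable, with stable equilibrium $\bar x$.*

*(ii) $\hat f_j=0$ for all $j\ge1$.*

*(iii) For every $\epsilon\in(0,1]$, the map $P^f_\epsilon$ has the exponentially stable fixed point $\bar x$ and also an exponentially stable periodic orbit at distance at least $r_0$ from $\bar x$.*

*Consequently, for every $\epsilon\in(0,1]$ there is a nonempty open set of initial states $x_0$ for which*
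$$\limsup_{t\to\infty}d\big(\Phi_{\epsilon f}(t,0,x_0),\Phi_{\epsilon\hat f}(t,0,x_0)\big)\ge r_0.\tag{5.1}$$

We construct a heteroclinic cycle, extend it to a vector field on $M$, and then perturb the time $\epsilon$ maps of that field.

### 5.1 A cycle that retains only a null set

Write $x=(x_1,x_2,x_3,z)$ with $z\in\mathbb R^{n-3}$. Inside a coordinate ball of $M$, take two charts onto $(-2,2)^n$ with disjoint closures and opposite orientations, centered at points $p$ and $q$. On these charts let $X_0(x)=A_px$ and $X_0(x)=A_qx$, where
$$A_p=\operatorname{diag}(-1,2,-3,-3I),\qquad A_q=\operatorname{diag}(-2,1,2,-3I).$$
In each chart, the *entry section* is $\{x_1=1\}$ near $e_1$ and the *exit section* is $\{x_2=1\}$ near $e_2$.

Continue the positive $x_2$ axis of each chart by an arc that arrives along the positive $x_1$ axis of the other. Choose the two arcs disjoint and otherwise outside the charts. Thicken them to flow boxes, and extend $X_0$ so that for some $t_0>0$ both transitions are given by
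$$\phi^{t_0}_{X_0}:\ (x_1,1,x_3,z)\longmapsto(1,x_3,x_1,z).\tag{5.2}$$
A flow preserves its own vector field. Both maps (5.2) therefore have the same derivative $G$ at $e_2$:
$$Ge_1=e_3,\qquad Ge_2=-e_1,\qquad Ge_3=e_2,\qquad G=I\text{ on the }z\text{ coordinates}.$$
Flow box coordinates prescribed at the two ends of an arc extend along the arc whenever their orientations agree. They agree here because $\det G=-1$ and the charts are oppositely oriented.

Let $\Gamma$ be the union of $p$, $q$ and the two connecting orbits.

**Lemma 5.** *If $\mathcal N$ is a sufficiently small closed neighborhood of $\Gamma$, then:*

*(i) every complete orbit of $X_0$ in $\mathcal N$ lies in $\Gamma$;*

*(ii) for every autonomous $Y$ sufficiently $C^1$ close to $X_0$, the points whose forward $Y$-orbit stays in $\mathcal N$ form a null set.*

*Proof.* A forward orbit in $\mathcal N$ either eventually stays in one chart or crosses the four sections cyclically forever.

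(i) An orbit that enters at $p$ with $x_2=u>0$ exits with $x_1=u^{1/2}$. It enters at $q$ with $x_3=u^{1/2}$, and this coordinate then grows. If it returns to the entry section at $p$, it does so with $x_2\ge u^{1/2}$. An orbit in $\mathcal N$ thus makes only finitely many forward returns, and converges to $p$ or $q$. On a complete orbit in $\mathcal N$ we also have $z=0$, since otherwise $z$ is unbounded in backward time.

Consider a nonconstant complete orbit in $\mathcal N$. If it converges to $q$, its last entry point is $e_1$, so it lies in $\Gamma$. If it converges to $p$, then $x_3=0$ during its preceding passage near $q$. If that passage extends to time $-\infty$, then also $x_1=0$, and the orbit lies in $\Gamma$. Otherwise the passage began with $x_3=0$ and $x_2>0$. The orbit then exited at $p$ with $x_1=0$ and $x_3>0$. Such an orbit leaves $\mathcal N$ in backward time, a contradiction.

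(ii) Let $o(1)$ denote quantities that tend to zero as $\mathcal N$ shrinks to $\Gamma$ and $Y\to X_0$ in $C^1$. Put
$$\mathcal C_j(a)=\{v\ne0:\ |v-v_je_j|\le a|v_j|\}.$$
We use the following standard cone estimate.

$(*)$ Let $D$ be diagonal, with a simple largest entry $D_{jj}>0$. Let $v\neq0$ solve $\dot v=(D+o(1))v$ on $[0,\tau]$, with $|v_j(0)|\ge|v(0)|/3$. Then $v_j$ keeps its sign and grows exponentially. If $1/\tau=o(1)$, then $v(\tau)$ makes an angle $o(1)$ with the $j$th axis and $|v(0)|=o(1)|v(\tau)|$.

The charts are convex, so the difference of two solutions in one chart satisfies such an equation with $D=A_p$ or $D=A_q$. Two points that stay forever in one chart therefore cannot differ by a nonzero multiple of the leading eigenvector. By Fubini's theorem, these points form a null set.

It remains to treat the set $S$ of points on the entry section at $p$ whose orbits stay in $\mathcal N$ and return infinitely often. We follow two such orbits through one circuit. All passage times $\tau$ satisfy $1/\tau=o(1)$.

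*Passage near $p$.* Suppose that the entry points satisfy $v=x-x'\in\mathcal C_2(1)$, with $v_2>0$. Consider an orbit starting on the segment between them. Until it exits, its coordinates other than the second are bounded by $e^{-t}+o(1)$. By $(*)$, its second coordinate is at least that of the orbit of $x'$. It therefore reaches the exit section, at distance $o(1)$ from $e_2$. The passage map is thus defined and $C^1$ along the whole segment.

Let $v(t)$ solve the variational equation along this orbit, with $v(0)=v$. Since $Y$ is autonomous, $Y$ solves the same equation. Hence $\omega=Y\wedge v(t)$ satisfies $\dot\omega=(D+o(1))\omega$, where the entries of $D$ are the pairwise sums of the entries of $A_p$. The largest is $1$. It is simple and belongs to $e_1\wedge e_2$.

Initially $Y=-e_1+o(1)$, so $(*)$ applies to $\omega$. At the exit, $\omega=(2e_2+o(1))\wedge\bar v$, where $\bar v$ is the image of $v$ under the derivative of the passage map and $\bar v_2=0$. It follows that $\bar v\in\mathcal C_1(o(1))$ and $|v|=o(1)|\bar v|$. The sign of $\bar v_1$ is constant along the segment. Integrating, we find that the difference of the exit points lies in $\mathcal C_1(1/2)$ and has length at least $4|x-x'|$.

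*Passage near $q$.* Suppose that the entry points differ by a vector in $\mathcal C_3(1)$. Follow both orbits until the first one exits. By $(*)$, their difference then lies in $\mathcal C_3(o(1))$ and has grown by a factor that tends to infinity. Both third coordinates are $o(1)$, since the orbits lie in $\mathcal N$. Hence both points are within $o(1)$ of $e_2$. There the projection along $Y$ onto the exit section has derivative within $o(1)$ of the orthogonal projection. The difference of the exit points therefore lies in $\mathcal C_3(1/2)$ and is at least four times as long as the initial difference.

*Conclusion.* The transitions of $Y$ between sections are $C^1$ close to (5.2). They take differences in $\mathcal C_1(1/2)$ into $\mathcal C_3(1)$ and differences in $\mathcal C_3(1/2)$ into $\mathcal C_2(1)$, and they shorten lengths by a factor of at most two. If two points of $S$ differed by a vector in $\mathcal C_2(1)$, their distance would be multiplied by at least four on every circuit, which is impossible. The Borel set $S$ thus meets each line parallel to $e_2$ at most once. It is null in the section, and its saturation by the flow is null in $M$. ∎

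### 5.2 Extension to the manifold

From now on $\Gamma=\Gamma_0\cup\Gamma_1$ consists of two copies of the cycle, placed in disjoint balls. By Lemma 5(i), it is an isolated invariant set. We use two known results.

**Lemma 6** ([20]; [15, Proposition 2.6]). *For an isolated invariant set $\Gamma$ of a smooth vector field $X_0$, there is a smooth function $L$ that is constant on $\Gamma$ and satisfies $\mathrm dL(X_0)<0$ at all other points of a neighborhood of $\Gamma$.*

**Lemma 7** ([6]; see also [19, Theorem 3]). *For flows on a compact manifold, each $\omega$-limit set is connected and lies in the chain recurrent set. The chain recurrent set depends upper semicontinuously on the vector field in the $C^1$ topology. If a continuous function decreases strictly along orbits outside a compact invariant set, and takes finitely many values on that set, then the set contains every chain recurrent point.*

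**Lemma 8.** *There is a smooth, robustly almost globally stable vector field $X$ on $M$ that equals $X_0$ near $\Gamma$.*

*Proof.* Extend $L$ from a neighborhood of $\Gamma$ to $M$ so that its critical points outside $\Gamma$ are nondegenerate and finite in number. We first modify $L$ so that exactly one of them is a local minimum.

Since $n\ge3$, the set $M\setminus\Gamma$ is connected. It contains a closed coordinate ball $\{|y|\le1\}$ that contains all these local minima and has no critical point on its boundary. Let $\psi=\exp(-1/(1-|y|^2))$ inside the ball and $\psi=0$ elsewhere. With Euclidean operators, $\Delta\psi/|\nabla\psi|\to\infty$ as $|y|\to1$. Hence there are constants $c,C>0$ and a collar $1-\eta\le|y|<1$ on which
$$|\nabla L|\ge c,\qquad\Delta L\le C,\qquad\Delta\psi>(C/c)|\nabla\psi|.$$
At a critical point of $L-a\psi$ in the collar, where $a>0$, we have $a|\nabla\psi|\ge c$ and therefore $\Delta(L-a\psi)<0$. Such a point is not a local minimum. For large $a$, the only critical point in $|y|\le1-\eta$ is a nondegenerate minimum $\bar x$ near $0$. A $C^2$ small perturbation makes the critical points in the collar nondegenerate and creates no minimum. Call the resulting function $L$ again.

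Let $X=\chi X_0-(1-\chi)\operatorname{grad}L$, where the cutoff $\chi$ equals $1$ near $\Gamma$ and is supported sufficiently close to $\Gamma$. Then $L$ decreases strictly outside $\Gamma$ and the finitely many remaining critical points. By Lemma 7, the chain recurrent set of $X$ lies in the union of the two cycles and these hyperbolic equilibria. Only $\bar x$ among them is a sink.

Choose small disjoint closed neighborhoods of the cycles and of these equilibria. By Lemma 7, for $Y$ sufficiently $C^1$ close to $X$, every forward orbit eventually stays in one of the neighborhoods.

- Near a cycle, the points that stay form a null set. This follows from Lemma 5(ii), after cutting off $Y-X_0$ outside a neighborhood of the cycle.
- Near an equilibrium other than $\bar x$, they lie on a stable manifold of positive codimension.
- Near $\bar x$, they converge to the continuation of $\bar x$.

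The complement of the basin of this continuation is therefore a countable union of null sets. ∎

### 5.3 Proof of Theorem 2

We construct a path $\kappa_\epsilon$ that is supported near $\Gamma$ and agrees with the identity to infinite order at $\epsilon=0$, and we put $P_\epsilon=\kappa_\epsilon\circ\phi_X^\epsilon$.

Fix a cutoff $\beta$ that equals $1$ on $[1/2,1]$ and is supported in $(2^{-3/2},2^{1/2})$. Let $\beta_j(\epsilon)=\beta(2^j\epsilon)$ for $j\ge j_0$, where $j_0$ is large. Cutoffs whose indices have the same parity have disjoint supports. The perturbation with index $j$ is placed on the cycle $\Gamma_{j\bmod2}$.

For $\epsilon$ in the support of $\beta_j$, put $\tau=4^j\epsilon-t_0\ge2^{j-2}$. In the charts at $p$ and $q$, define
$$\begin{aligned}
a_p&=e_1+e^{-2\tau}e_2,&\qquad b_p&=e^{\tau A_p}a_p=e_2+e^{-\tau}e_1,\\
a_q&=e_1+e^{-\tau}e_2,&\qquad b_q&=e^{\tau A_q}a_q=e_2+e^{-2\tau}e_1.
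\end{aligned}$$
Let $E_q$ be the affine map in the chart at $q$ determined by
$$E_q\big(\phi_X^{t_0}(b_p)\big)=a_q,\qquad DE_q\cdot D\phi_X^{t_0}(b_p)=G.$$
Define $E_p$ by exchanging $p$ and $q$. The coefficients of $E_p-\mathrm{id}$ and $E_q-\mathrm{id}$, and their first $k$ derivatives in $\epsilon$, are $O(4^{jk}\exp(-2^{j-2}))$.

Let $\chi$ equal $1$ on $B_{1/2}$ and be supported in $B_1$. In the chart at $\nu\in\{p,q\}$, set
$$\kappa_\epsilon(x)=x+\beta_j(\epsilon)\,\chi\big(2^{j+3}(x-e_1)\big)\big(E_\nu(x)-x\big).$$
Elsewhere let $\kappa_\epsilon$ be the identity. These definitions do not overlap. The $j$th perturbation has $C^k$ norm $O(C_k^j\exp(-2^{j-2}))$ in $(x,\epsilon)$. For large $j_0$, $\kappa$ is therefore a path that agrees with the identity to infinite order at $\epsilon=0$.

Now fix $0<\epsilon\le\epsilon_0=2^{-j_0}$, and choose $j\ge j_0$ with $2^{-j-1}\le\epsilon\le2^{-j}$. Near the cycle $\Gamma_{j\bmod2}$, the map $\kappa_\epsilon$ is supported within distance $\epsilon/4$ of the two points $e_1$. The $X$-orbit of $a_p$ travels from the entry section at $p$ to the entry section at $q$ in time exactly $4^j\epsilon$. Near both sections $|\dot x_1|\ge1/2$, so the intermediate points $\phi_X^{i\epsilon}(a_p)$, $0<i<4^j$, avoid the support of $\kappa_\epsilon$. Near the arrival point, $\kappa_\epsilon=E_q$.

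Consequently $(P_\epsilon)^{4^j}$ sends $a_p$ to $a_q$, with derivative $Ge^{\tau A_p}$. In the same way it sends $a_q$ to $a_p$, with derivative $Ge^{\tau A_q}$. Thus $a_p$ is periodic, and its monodromy matrix $Ge^{\tau A_q}Ge^{\tau A_p}$ acts by
$$e_1\mapsto e^{\tau}e_2,\qquad e_2\mapsto-e_3,\qquad e_3\mapsto-e^{-2\tau}e_1,\qquad z\mapsto e^{-6\tau}z.$$
On the span of $e_1,e_2,e_3$, the cube of this matrix is $e^{-\tau}I$. All multipliers lie inside the unit circle, so the periodic orbit is exponentially stable.

For large $j_0$, this orbit is close to $\Gamma$ and hence at distance at least $r_0=d(\bar x,\Gamma)/2$ from $\bar x$. Near $\bar x$ we have $P_\epsilon=\phi_X^\epsilon$, so $\bar x$ is an exponentially stable fixed point.

Apply Theorem 1 to the path $\epsilon\mapsto P_{\epsilon_0\epsilon}$. The resulting $f$ satisfies (iii). Its period maps agree to infinite order with $\phi^\epsilon_{\epsilon_0X}$, so $\hat f=\epsilon_0X$ and (ii) holds. Lemma 8 gives (i). Finally, the open basin of the periodic orbit meets the open dense basin of $\bar x$ for $\hat f$, and (5.1) holds on the intersection. ∎

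**Remark 1.** The field $\hat f$ satisfies the hypotheses of [18, Theorem 8]. By (5.1), closeness on the infinite horizon with a tolerance below $r_0$ cannot hold on a dense set of initial states for any $\epsilon\in(0,1]$. Theorem 7 of [18] assumes an exponential estimate with constants that are uniform on a dense set. By continuity such an estimate would hold on all of $M$, which is impossible on a compact manifold without boundary [7]. The local results of [18] are not affected.

**Remark 2.** By (i), every autonomous model of the form $\hat f+O(\epsilon)$ in the $C^1$ norm is almost globally stable for small $\epsilon$. No other normalization of higher order averaging can therefore detect the second attractor. Theorem 2 concerns a specially constructed $C^\infty$ system. It makes no assertion about surfaces, analytic systems or generic averages.
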